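# Oracle inequalities with optimal computing budget for the calibration of random simulators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computer code with random input is to be tuned so that its output law is close, in Wasserstein distance, to the law of $n$ observations. We determine how many runs of the code this takes. Suppose that the code has $k$ parameters and $D$ outputs and is Lipschitz in the parameter, and write $\Delta^{-\gamma}$ for the number of runs needed for an oracle inequality with remainder $\Delta$. With no regularity in the random input, the critical exponent $\gamma$ is $\max(k,D,2)$ when the runs are chosen sequentially, and $k+D$ when they are chosen in advance. We also find both exponents for every Hölder smoothness in the input. The leading constant is one for a scalar output, and the lower bounds hold for every leading constant. The procedure extends to model selection.

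## Introduction

One observes a sample $Y_1,\dots,Y_n$ of some phenomenon, without the inputs that produced it. One also has a code $h(\mathbf x,\theta)$ whose input $\mathbf X$ is random. The aim is to choose $\theta$ so that $h(\mathbf X,\theta)$ is distributed nearly like the observations.

Rachdi, Fort and Klein [23] asked how the quality of such a choice depends on the number of data, the computing budget and the complexity of the model. They proved upper bounds for plug-in criteria. Their budget is the number of simulated inputs, each of which may be run at every parameter value. For an expensive code every evaluation has to be paid for, and one needs to know the best that any procedure can do with $m$ evaluations in all.

We answer this question for the Wasserstein risk, a standard criterion in simulator calibration [3] which sees the whole output law and requires no density. Let $s=d/\alpha$ when the code is $\alpha$-Hölder in $d$ random inputs, and $s=\infty$ when no regularity is assumed. With $p=\max(D,2)$, the critical exponents for sequential and fixed designs are

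$$\gamma_{\rm seq}=\max\Big\{k,\ \frac{p(k+s)}{p+s}\Big\},\qquad \gamma_{\rm fix}=k+\min(s,D).\tag{1}$$

The fraction is read as $p$ when $s=\infty$.

The exponent $\gamma_{\rm fix}$ is obtained by approximating the output law at each parameter value. Our main finding is that calibration can be polynomially cheaper than this, even for a misspecified model. For a black box, the costs of the parameter dimension and of the output dimension add instead of multiplying.

Our procedure does not approximate the output laws. It draws locations in the output space and measures the mismatch near them. Inputs are screened with a metamodel, or with a run already made at a nearby parameter, and only those that may land near the location are run. The locations of all parameter values are generated from one common input, so that the screening is shared. A heavy-tailed perturbation of the locations removes the need for any assumption on the output laws.

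Earlier work reduces the cost of simulation through metamodels [24], quasi-Monte Carlo points [22], optimal weights [4], or multilevel estimation of distribution functions and training losses [12, 16]. The closest complexity result is that of Heinrich and Sindambiwe [15], for a mean depending on a parameter. It is also known that distances can be estimated cheaply given an oracle for conditional samples [6] or range counts [7], and that testing between two simulators can be cheaper than learning them [10]. Here only runs of the code are available. We know of no earlier determination of the exponents (1).

Several of our tools are borrowed. These are multilevel and nested Monte Carlo [11, 15] (see also [20]), selective refinement near a threshold [8, 13], inverse sampling [14], and the splitting of a transport cost into local problems [1, 17]. The lower bounds use Bakhvalov's bump functions [2], moment matching as in [5, 19, 21], and a randomized form of Kaufman's nested construction [18].

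Section 1 sets the framework and Section 2 gives the oracle inequality. Section 3 shows that its exponent is optimal and treats fixed designs. Section 4 deals with model selection. The proofs are in Section 5.

## 1 General setting

### 1.1 The model

We write $|\cdot|$ for the supremum norm and put $\mathcal Y=[-1,1]^D$. The data are i.i.d. with unknown law $\mathbb Q$ on $\mathcal Y$ and empirical measure $\mathbb Q_n$. The code is a measurable map $h:\mathcal X\times\Theta\to\mathcal Y$, and $\mu_\theta$ is the law of $h(\mathbf X,\theta)$. The law of $\mathbf X$ is arbitrary; we only need to draw from it.

**Assumption 1.1.** $\Theta$ is a compact metric space, with covering numbers $N(\epsilon)$, and $|h(\mathbf x,\theta)-h(\mathbf x,\theta')|\le \mathrm{dist}(\theta,\theta')$ for all $\mathbf x,\theta,\theta'$.

**Assumption 1.2.** Either $s=\infty$ and nothing more is assumed, or $s=d/\alpha$, $\mathcal X=[0,1]^d$, and each coordinate of each $h(\cdot,\theta)$ has $\alpha$-Hölder norm at most one.

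The upper bounds use only the following classical consequence of Assumption 1.2, obtained by piecewise polynomial interpolation. We set $\epsilon^{-\infty}=\infty$.

**(M)** For each $\theta$ and $0<\epsilon\le1$, at most $C\epsilon^{-s}$ runs on a fixed grid provide a *metamodel* $\mathcal X\to\mathcal Y$ that is uniformly within $\epsilon$ of $h(\cdot,\theta)$.

### 1.2 Model performance and computing budget

Write $\mu f=\int f\,d\mu$, and let $W(\mu,\nu)$ be the supremum of $\mu f-\nu f$ over 1-Lipschitz functions $f$. For $D=1$ it equals $\int|F_\mu-F_\nu|$, where $F_\mu$ is the distribution function of $\mu$. The risk is

$$\mathcal R(\theta)=W(\mu_\theta,\mathbb Q).$$

**Definition 1.1. Procedures.** A *run* is one evaluation of $h$ at a chosen pair $(\mathbf x,\theta)$. A *sequential procedure with budget $m$* makes at most $m$ runs and returns $\widehat\theta\in\Theta$. Each pair may depend on the data, on auxiliary randomness and on earlier outputs. The procedure has a *fixed design* if the pairs do not depend on the outputs.

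Only runs are counted. The positive constants $c,C$ may depend on $d,\alpha,k,D$, and on $K,\eta,L$ where these appear.

## 2 Inverse problem

We estimate $W(\mu_\theta,\mathbb Q_n)$ for all $\theta$ and minimize the estimate. Two objects are involved. Put $\epsilon_i=2^{1-i}$.

**Definition 2.1. Hierarchy.** A hierarchy of depth $I$ is a finite rooted tree $\mathcal T$ whose nodes $v$, of depths $|v|\le I$, carry measurable maps $h_v:\mathcal X\to\mathcal Y$. The root has depth $0$ and carries the zero map, and

$$\sup_{\mathbf x}|h_v(\mathbf x)-h_w(\mathbf x)|\le\epsilon_{|w|}\quad\text{whenever $w$ is an ancestor of $v$.}\tag{2}$$

The law of $h_v(\mathbf X)$ is denoted by $\mu_v$.

In our application the nodes are the points of finer and finer nets of $\Theta$.

**Definition 2.2. Local contrast.** Let $R\in\{\epsilon_1,\dots,\epsilon_I\}$ and $G=R\mathbb Z^D\cap\mathcal Y$. A local contrast of range $R$ is a functional

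$$\Psi(\mu)=\sum_{z\in G}\varphi_z(\mu\psi_z),$$

where $\psi_z$ is a 1-Lipschitz map from $\mathbb R^D$ to a Euclidean space and $\varphi_z$ is a real 1-Lipschitz function on that space. If $D\ge2$, we require $\psi_z(y)=0$ for $|y-z|\ge R$. If $D=1$, we only require $\psi_z$ to be constant on $(-\infty,z-R]$ and on $[z+R,\infty)$.

**Example 2.1.** Let $D=1$. For $z<1$ take

$$\psi_z(y)=\int_z^{z+R}\mathbf 1_{y\le t}\,dt,\qquad \varphi_z(u)=\int_z^{z+R}|u/R-F_{\mathbb Q_n}(t)|\,dt,$$

and let the term $z=1$ be zero. This replaces $F_\mu$ by its averages on intervals of length $R$. Since $F_\mu$ is monotone, $|\Psi(\mu)-W(\mu,\mathbb Q_n)|\le R$.

**Proposition 2.1.** *Consider a hierarchy of depth $I$ and a local contrast $\Psi$. Put $\Delta=\epsilon_I$ and $\lambda=I+\log\mathrm{Card}(\mathcal T)$. There is a sequential algorithm returning numbers $\widehat\Psi(v)$ such that*

$$\big(\mathbb E|\widehat\Psi(v)-\Psi(\mu_v)|^2\big)^{1/2}\le C\lambda^3\Delta\quad\text{for every $v$ of depth $I$.}$$

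*It evaluates each map $h_w$ at no more than $C\lambda^3(\epsilon_{|w|}/\Delta)^p$ points on average. The constant depends only on $D$.*

For $D\le2$ this is, up to logarithms, the allocation that multilevel Monte Carlo uses to compute a mean.

### 2.1 Main result

**Theorem 2.1. Oracle inequality with $m$ runs.** *Let $\Theta=[0,1]^k$ with $k\ge1$, let Assumptions 1.1 and 1.2 hold, and let $m\ge2$.*

*(i) If $D=1$, there is a sequential procedure with budget $m$ such that, for every $\mathbb Q$,*

$$\mathbb E\,\mathcal R(\widehat\theta)\le\inf_\theta\mathcal R(\theta)+\frac2{\sqrt n}+C\,m^{-1/\gamma_{\rm seq}}(\log m)^8 .$$

*(ii) If $D\ge2$ and $0<\eta<1$, there is a sequential procedure with budget $m$ such that, for every $\mathbb Q$,*

$$\mathbb E\,\mathcal R(\widehat\theta)\le \frac{C_D}{\eta}\Big(\inf_\theta\mathcal R(\theta)+\mathbb E\,W(\mathbb Q_n,\mathbb Q)\Big)+C\,m^{-1/\gamma_{\rm seq}+\eta},$$

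*where $C_D$ depends only on $D$.*

### 2.2 Some comments

Applied to this risk, the plug-in method of [23] runs about $\Delta^{-p}$ common inputs on a $\Delta$-net of $\Theta$. Its exponent is $k+p$.

| $k$ | $D$ | $s$ | Plug-in | Best fixed design | Best sequential design |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 3 | 2 | 4/3 |
| 2 | 1 | $\infty$ | 4 | 3 | 2 |
| 5 | 5 | $\infty$ | 10 | 10 | 5 |
| 1 | 10 | 10 | 11 | 11 | 11/2 |

Table 1: Exponent $\gamma$ in the number of runs $\Delta^{-\gamma}$.

For a scalar output, about $n^{\gamma_{\rm seq}/2}$ runs bring the simulation error down to the statistical error. With one parameter and any positive Hölder smoothness, this is fewer runs than observations. When $k\ge p$ the exponent is $k$, as for a code with no random input. The condition $d<2\alpha$, used in [23] to control an entropy integral, is not needed.

**Remark 2.1.** For $D\ge2$ we do not know whether the exponent can be reached with leading constant one. For $D\ge3$ we claim optimality in $m$ only, and not for the data term $\mathbb E\,W(\mathbb Q_n,\mathbb Q)$.

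## 3 About the exponent in Theorem 2.1

Let $\Theta=[0,1]^k$ with $k\ge1$, let $\mathbf X$ be uniform on $[0,1]^d$, and let $\mathcal C$ be the class of codes satisfying Assumptions 1.1 and 1.2. For $K\ge1$ put

$$\mathcal E_K(m)=\sup_{\mathbb Q}\ \inf_{\widehat\theta}\ \sup_{h\in\mathcal C}\Big\{\mathbb E\,\mathcal R(\widehat\theta)-K\inf_\theta\mathcal R(\theta)\Big\}.$$

The infimum is over sequential procedures with budget $m$, which are allowed to know $\mathbb Q$. Define $\mathcal E^{\rm fix}_K(m)$ in the same way with fixed designs.

### 3.1 Sequential designs

**Theorem 3.1.** *For all $K\ge1$ and $\eta>0$, and all large $m$,*

$$\mathcal E_K(m)\ge c\,m^{-1/\gamma_{\rm seq}-\eta}.$$

*If $D\le2$, this holds with $\eta=0$. Moreover, there is a code in $\mathcal C$ for which every estimator based on $n$ observations has $\mathbb E\,\mathcal R(\widehat\theta)\ge c/\sqrt n$ for some $\mathbb Q\in\{\mu_\theta\}$, whatever its budget.*

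For a scalar output, the minimax excess risk is therefore of order $n^{-1/2}+m^{-1/\gamma_{\rm seq}}$, up to a power of $\log m$ in the second term. For every $D$, $1/\gamma_{\rm seq}$ is the supremum of the rate exponents in $m$ compatible with a finite leading constant.

### 3.2 Fixed designs

**Theorem 3.2.** *For all $K\ge1$ and $\eta>0$, and all large $m$,*

$$\mathcal E^{\rm fix}_K(m)\ge c\,m^{-1/\gamma_{\rm fix}-\eta}.$$

*Conversely, some procedure with a fixed design and budget $m$ satisfies*

$$\mathbb E\,\mathcal R(\widehat\theta)\le\inf_\theta\mathcal R(\theta)+2\,\mathbb E\,W(\mathbb Q_n,\mathbb Q)+C\,m^{-1/\gamma_{\rm fix}}(\log m)^2 .$$

**Remark 3.1.** One has $\gamma_{\rm seq}<\gamma_{\rm fix}$, except when $k=D=1$ and $s=\infty$. The lower bound covers common random numbers, quasi-Monte Carlo points, multilevel schemes with preassigned sample sizes, and metamodels fitted on a design chosen in advance. It holds for every $K$, so the gap is not due to the leading constant in Theorem 2.1(ii).

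## 4 Model selection

Consider finitely many codes, each with its own inputs and parameter set, satisfying Assumption 1.1 and (M). Take the product of the input spaces and the disjoint union of the parameter sets. Truncate the metrics at $2$ and put different components at distance $2$. This gives a single code satisfying Assumption 1.1 and (M). Choosing its parameter selects a model and calibrates it at the same time.

For a general $\Theta$, define

$$\mathrm{Cost}(\Delta)=\sup_{\Delta\le\epsilon\le1}N(\epsilon/8)\,\min\{\epsilon^{-s},(\epsilon/\Delta)^p\}.$$

**Theorem 4.1. Oracle inequality for model selection.** *Let Assumption 1.1 and (M) hold. Let $\Delta=\epsilon_I$ with $I\ge2$, and $\lambda=I+\log N(\Delta/8)$.*

- *If $D=1$, put $K=1$ and $\Delta'=\Delta$.*
- *If $D\ge2$, let $L$ divide $I-1$, and put $K=2^DD(2D+1)L$ and $\Delta'=\Delta^{1-D/L}$.*

*With at most $C\lambda^5\,\mathrm{Cost}(\Delta)$ sequential runs one can compute a function $\widehat{\mathcal R}$, taking finitely many values, such that*

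$$W(\mu_\theta,\mathbb Q_n)-\zeta\le\widehat{\mathcal R}(\theta)\le K\,W(\mu_\theta,\mathbb Q_n)+\zeta\quad\text{for all }\theta,\qquad\mathbb E\,\zeta\le C\lambda^3\Delta'.\tag{3}$$

*Any minimizer $\widehat\theta$ of $\widehat{\mathcal R}$ satisfies*

$$\mathbb E\,\mathcal R(\widehat\theta)\le K\inf_\theta\mathcal R(\theta)+(K+1)\,\mathbb E\,W(\mathbb Q_n,\mathbb Q)+C\lambda^3\Delta'.$$

**Remark 4.1.** Since (3) is uniform in $\theta$, the same runs also serve to validate or reject each model.

## 5 Proofs

### 5.1 Preliminary lemmas

The first lemma is a dual form of the decomposition in [1, 17].

**Lemma 5.1.** *Let $D\ge2$ and $\Delta=B^{-L}$, where $B\ge2$ is a power of two. There are local contrasts $\Psi_1,\dots,\Psi_L$ and a number $A\le CB^D$ such that, for every law $\mu$ on $\mathcal Y$,*

$$W(\mu,\mathbb Q_n)-2\Delta\le A\sum_{l=1}^L\Psi_l(\mu)\le2^DD(2D+1)L\;W(\mu,\mathbb Q_n).$$

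*Proof.* Put $\rho_l=B^{-l}$ and $G_l=\rho_l\mathbb Z^D\cap\mathcal Y$. Define

$$\Lambda_{l,w}(y)=\prod_{i=1}^D\big(1-|y_i-w_i|/\rho_l\big)_+,\qquad P_lf=\sum_{w\in G_l}f(w)\Lambda_{l,w}.$$

On $\mathcal Y$ we have $\sum_w\Lambda_{l,w}=1$ and $P_lP_{l-1}=P_{l-1}$. If $f$ is 1-Lipschitz, then $P_lf$ is $D$-Lipschitz and $|P_lf-f|\le\rho_l$ there.

For $z\in G_{l-1}$, let $\mathcal F_{l,z}$ be the set of 1-Lipschitz functions vanishing outside the cube $\{|y-z|<\rho_{l-1}\}$. With $\nu=\mu-\mathbb Q_n$, put

$$H_l(\mu)=\sum_{z\in G_{l-1}}\ \sup_{f\in\mathcal F_{l,z}}\nu(P_lf).$$

The cubes split into $2^D$ families of disjoint cubes. A sum of one function from each $\mathcal F_{l,z}$ is therefore $2^D$-Lipschitz, and $H_l(\mu)\le2^DD\,W(\mu,\mathbb Q_n)$.

Conversely, let $f$ be 1-Lipschitz with $f(0)=0$. Put $f_1=f$, and $f_l=f-P_{l-1}f$ for $l\ge2$. Extend these functions from $\mathcal Y$ by the coordinatewise projection onto $\mathcal Y$. Then $P_Lf=\sum_lP_lf_l$, $|f_l|\le\rho_{l-1}$, and $f_l$ is $(D+1)$-Lipschitz. Hence $f_l\Lambda_{l-1,z}/(2D+1)\in\mathcal F_{l,z}$. Summing over $z$ and $l$ gives

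$$\nu f\le2\Delta+(2D+1)\sum_lH_l(\mu).$$

Finally, the $z$-th term of $H_l$ depends on $\mu$ only through the integral of the vector $(\Lambda_{l,w})_{w\in G_l,\,|w-z|<\rho_{l-1}}$. This vector vanishes for $|y-z|\ge\rho_{l-1}$. It is $C/\rho_l$-Lipschitz, since at most $2^D$ entries are nonzero at any point. The term is a $\rho_{l-1}(2B)^{D/2}$-Lipschitz function of the integral. The product of the two constants is at most $CB^{1+D/2}\le CB^D$. After rescaling, $(2D+1)H_l=A\Psi_l$ with $\Psi_l$ a local contrast of range $\rho_{l-1}$. □

**Lemma 5.2.** *Let $\ell\ge1$ be an integer and let $K'\ge1$. There are an integer $t$ and symmetric laws $\pi_0,\pi_1$ on $\{-1,1\}^t$ with the same marginals on any $\ell$ coordinates, such that the sum $S$ of the coordinates satisfies $\mathbb E_{\pi_1}|S|>K'\,\mathbb E_{\pi_0}|S|$.*

*Proof.* Let $L_0,\dots,L_\ell$ be the Lagrange basis for the nodes $0^2,1^2,\dots,\ell^2$. For an integer $b\ge2$, the signed measure

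$$\kappa=\delta_2-\sum_{j=0}^{\ell}L_j(b^{-2})\,\delta_{2jb}$$

annihilates the even polynomials of degree at most $2\ell$. In particular $\kappa^+$ and $\kappa^-$ have equal mass. The first moment of $\kappa^+$ is at least $2$. That of $\kappa^-$ is $O(1/b)$, because $L_j(b^{-2})=O(b^{-2})$ for $j\ge1$.

Take $b$ large and $t=2\ell b$. Draw $S$ from the normalized and symmetrized version of $\kappa^-$ for $\pi_0$, and of $\kappa^+$ for $\pi_1$. Then draw a uniform sign vector with sum $S$. Given $S$, the probability of a pattern on $\ell$ coordinates is a polynomial in $S$ of degree at most $\ell$. It has the same expectation under both laws. □

### 5.2 Proof of Proposition 2.1

Write $v_i$ for the ancestor of $v$ at depth $i$, and $v^-$ for its parent. Put $R_i=\max(R,\epsilon_i)$ and $r_i=\min(R,\epsilon_i)$.

- If $D=1$, let $a=0$ and $c_z=\psi_z(0)$.
- If $D\ge2$, define $a$ by $\epsilon_{a+1}=R$, and let $c_z=0$.

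Set $f_{v,z}=\psi_z\circ h_v$ for $|v|>a$, and $f_{v,z}\equiv c_z$ for $|v|=a$. For $|v|=i>a$, let $g_{v,z}=f_{v,z}-f_{v^-,z}$. Then

$$\|g_{v,z}\|\le2r_i\,\mathbf 1\{|h_v-z|\le3R_i\},\qquad r_i(R_i/R)^D=\epsilon_i .\tag{4}$$

Indeed, $|h_v-h_{v^-}|\le2\epsilon_i$, and $\psi_z$ is 1-Lipschitz, has oscillation at most $2R$, and is locally constant on $\{|y-z|>R\}$. When $D\ge2$ and $i=a+1$, use instead $\|\psi_z(y)\|\le R\,\mathbf 1\{|y-z|\le R\}$. The identity in (4) is clear for $D=1$, and holds for $D\ge2$ because then $R_i=R$.

*Step 1. Random locations.* Let $|v|=j>a$. Let $U$ be independent of $\mathbf X$, with density

$$S_j^{-1}(R_j+|u|)^{-D}\quad\text{on }[-4,4]^D .$$

The normalizing constants satisfy $1\le S_j\le C\lambda$ and $S_j\le2^DS_{j-1}$.

The cube $h_v(\mathbf X)+U+[0,R_j)^D$ contains exactly $M_j=(R_j/R)^D$ points of $R\mathbb Z^D$. We say that $(\mathbf X,U)$ *hits* $(v,z)$ if $z$ is one of them. Let $Z_v$ be uniform among these points and put $q_v(z)=\mathbb P(Z_v=z)$. A hit has probability $M_jq_v(z)$.

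For $z\in G$, the values of $U$ giving a hit form a cube of side $R_j$ inside $[-4,4]^D$. On it, $R_j+|u|$ is within a factor $2$ of $R_j+|h_v(\mathbf X)-z|$. So, within a factor $2^D$,

$$q_v(z)\asymp\frac1{S_j}\,\mathbb E\Big[\Big(\frac R{R_j+|h_v(\mathbf X)-z|}\Big)^D\Big].\tag{5}$$

Together with (2), this gives

$$\log(1/q_v(z))\le C\lambda,\qquad q_{v^-}(z)\le Cq_v(z)\ \text{ if }j>a+1.\tag{6}$$

We also claim that, for every $\rho\ge R_j$,

$$\mathbb P(|h_v(\mathbf X)-z|\le\rho)+\mathbb P(|h_v(\mathbf X)+U-z|\le\rho)\le C\lambda\,(\rho/R)^Dq_v(z).\tag{7}$$

Condition on $\mathbf X$ and put $y=|h_v(\mathbf X)-z|$. Each conditional probability is at most $(4\rho/(R_j+y))^D$. If $y\le2\rho$, this bound is at least one. Otherwise the first event fails, and the second confines $U$ to a cube of side $2\rho$ on which $|u|\ge y/2$. Integrating and using (5) proves (7).

*Step 2. Probing a location.* Let $|v|=j>a$, $z\in G$ and $q=q_v(z)$. A *probe* of $(v,z)$ uses two independent i.i.d. streams $(\mathbf X_l,U_l)_{l\ge1}$ and $(\mathbf X'_l)_{l\ge1}$, with $U_l$ as in Step 1.

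Let $\tau$ be the index of the first hit in the first stream, and put $T=M_j\tau$. A geometric variable with parameter $\pi$ satisfies $\mathbb E(1/\tau)\le\pi(1+\log(1/\pi))$. Hence, by (6),

$$\mathbb ET=1/q,\qquad\mathbb ET^2\le2/q^2,\qquad\mathbb E(1/T)\le C\lambda q.\tag{8}$$

The probe returns $T$ and

$$A_{v,z}=c_z+\sum_{i=a+1}^j\frac1{n_i}\sum_{l=1}^{n_i}g_{v_i,z}(\mathbf X'_l),\qquad n_i=\big\lceil T\,r_i\epsilon_i/\epsilon_j^2\big\rceil .$$

Given $T$, the mean of $A_{v,z}$ is $\mu_v\psi_z$. By (2), (4) and (7),

$$\mathbb E\|g_{v_i,z}(\mathbf X)\|^2\le4r_i^2\,\mathbb P(|h_v(\mathbf X)-z|\le4R_i)\le C\lambda\,r_i\epsilon_i\,q .$$

By (8), the $i$-th average then has mean squared error at most $C\lambda^2\epsilon_j^2q^2$. Minkowski's inequality gives

$$\big(\mathbb E\|A_{v,z}-\mu_v\psi_z\|^2\big)^{1/2}\le C\lambda^2\epsilon_j\,q_v(z).\tag{9}$$

The probe can be computed exactly with the following screening.

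- To decide whether $(\mathbf X_l,U_l)$ is a hit, go through $i=1,\dots,j$. Evaluate $h_{v_i}(\mathbf X_l)$ if $|h_{v_{i-1}}(\mathbf X_l)+U_l-z|\le5R_i$, and stop otherwise. After a stop, (2) gives $|h_v(\mathbf X_l)+U_l-z|>3R_i$, so there is no hit.
- To compute $g_{v_{i'},z}(\mathbf X'_l)$, go through $i=1,\dots,i'$. Evaluate $h_{v_i}(\mathbf X'_l)$ if $|h_{v_{i-1}}(\mathbf X'_l)-z|\le5R_i$, and stop otherwise. After a stop, $|h_{v_{i'}}(\mathbf X'_l)-z|>3R_{i'}$, so the term is zero by (4).

*Step 3. The cost of a batch.* Fix $j>a$ and a pair $(\mathbf x_0,u_0)$. Consider at most $\mathrm{Card}(\mathcal T)$ pairs $(v,z)$ with $|v|=j$, $z\in G$ and

$$|z-h_v(\mathbf x_0)-u_0|\le2R_j.\tag{10}$$

A *batch* probes all these pairs with the same two streams, and stores every computed value. We claim that, for each node $w$ of depth $1\le i\le j$,

$$\mathbb E\,(\text{number of evaluations of }h_w)\le C\lambda^2(\epsilon_i/\epsilon_j)^p.\tag{11}$$

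Only the pairs with $v_i=w$ matter. Among them, let $q_*$ be the least value of $q_v(z)$ and $\tau_*$ the largest hitting time. A union bound on the geometric tails gives $\mathbb E\tau_*\le C\lambda/(M_jq_*)$.

Put $y=h_w(\mathbf x_0)+u_0$. All these pairs have $|z-y|\le3R_i$. So $h_w$ is evaluated at $\mathbf X_l$, respectively at $\mathbf X'_l$, only if

$$|h_{w^-}(\mathbf X_l)+U_l-y|\le8R_i,\qquad\text{respectively}\qquad|h_{w^-}(\mathbf X'_l)-y|\le8R_i .$$

For *every* pair $(v,z)$ under consideration, these events imply the corresponding events of (7) with $\rho=13R_i$. Each therefore has probability at most $C\lambda(R_i/R)^Dq_*$.

Since $\tau_*$ is a stopping time, Wald's identity bounds the expected cost of the first stream by

$$C\lambda(R_i/R)^Dq_*\,\mathbb E\tau_*\le C\lambda^2(R_i/R_j)^D\le C\lambda^2(\epsilon_i/\epsilon_j)^D.$$

Put $i'=\max(i,a+1)$. As $r_i\epsilon_i$ decreases with $i$, only the indices $l\le\lceil M_j\tau_*r_{i'}\epsilon_{i'}/\epsilon_j^2\rceil$ of the second stream can call $h_w$. This stream is independent of $\tau_*$, so its expected cost is at most

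$$1+C\lambda^2(R_i/R)^D\,r_{i'}\epsilon_{i'}/\epsilon_j^2 .$$

If $i>a$, the factor after $C\lambda^2$ equals $(\epsilon_i/\epsilon_j)^2$, by (4). If $i\le a$, then $D\ge2$ and $\epsilon_j\le R$, and this factor equals $(\epsilon_i/R)^D(R/\epsilon_j)^2\le(\epsilon_i/\epsilon_j)^D$. This proves (11).

*Step 4. Summing over locations.* A *round* at depth $j>a$ draws one pair $(\mathbf X_0,U_0)$ and uses it to generate $Z_v$ for all nodes $v$ of depth $j$. This takes one evaluation of each $h_v$. For the nodes with $Z_v\in G$, it runs three batches with fresh independent streams:

- one on the pairs $(v,Z_v)$, keeping the values $T$;
- one on the pairs $(v,Z_v)$, keeping the values $A_{v,Z_v}$;
- one on the pairs $(v^-,Z_v)$, keeping the values $A_{v^-,Z_v}$.

The last pairs satisfy (10) at depth $j-1$, because $R_j+\epsilon_{j-1}\le2R_{j-1}$. If $j=a+1$, the third batch is omitted and $A_{v^-,z}=c_z$. Put

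$$\xi_v=T\big(\varphi_{Z_v}(A_{v,Z_v})-\varphi_{Z_v}(A_{v^-,Z_v})\big)\ \text{ if }Z_v\in G,\qquad\xi_v=0\ \text{ otherwise.}$$

Let $\overline\Psi(v)=\sum_{z\in G}\mathbb E\varphi_z(A_{v,z})$. At depth $a$ this is the known number $\sum_z\varphi_z(c_z)$. Given $Z_v=z$, the three batch outputs are independent and $T$ has mean $1/q_v(z)$. Thus

$$\mathbb E\xi_v=\overline\Psi(v)-\overline\Psi(v^-).$$

By (4) and (7), $\|\mathbb Eg_{v,z}(\mathbf X)\|\le C\lambda\epsilon_jq_v(z)$. With (6) and (9), this bounds the $L^2$ norm of $A_{v,z}-A_{v^-,z}$ by $C\lambda^2\epsilon_jq_v(z)$. Then (8) gives

$$\mathbb E\xi_v^2\le\sum_{z\in G}q_v(z)\,\frac2{q_v(z)^2}\,C\lambda^4\epsilon_j^2q_v(z)^2\le C\lambda^4\epsilon_j^2 .$$

Run $(\epsilon_j/\Delta)^2$ independent rounds at each depth $j$, and let $\bar\xi_v$ be the averages. For $|v|=I$ set

$$\widehat\Psi(v)=\sum_z\varphi_z(c_z)+\sum_{j=a+1}^I\bar\xi_{v_j}.$$

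Its mean is $\overline\Psi(v)$ and its standard deviation is at most $C\lambda^3\Delta$. Summing (9) over $z$ gives $|\overline\Psi(v)-\Psi(\mu_v)|\le C\lambda^2\Delta$. Finally, by (11) and $p\ge2$, the expected cost at a node of depth $i$ is at most

$$C\lambda^2\sum_{j=i}^I(\epsilon_j/\Delta)^2(\epsilon_i/\epsilon_j)^p\le C\lambda^3(\epsilon_i/\Delta)^p.\qquad\square$$

### 5.3 Proofs of Theorems 4.1 and 2.1

*Proof of Theorem 4.1.* We work conditionally on the data. The nodes of depth $i\ge1$ are the points $\theta_v$ of a minimal $\epsilon_i/8$-net of $\Theta$. Those of depth one are attached to the root, and each other node to a nearest node of the previous depth. A node of depth $i$ is then within $\epsilon_i/4$ of its descendants.

If $(\epsilon_i/\Delta)^p\le\epsilon_i^{-s}$, take $h_v=h(\cdot,\theta_v)$ at depth $i$. Otherwise let $h_v$ be a metamodel of $h(\cdot,\theta_v)$ with accuracy $\epsilon_i/4$; once it is built, its evaluations cost no runs. Condition (2) holds, and the two definitions of $\lambda$ agree up to a constant factor.

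The metamodels cost at most $C\lambda\,\mathrm{Cost}(\Delta)$ runs. One execution of the algorithm of Proposition 2.1 costs at most $C\lambda^4\mathrm{Cost}(\Delta)$ runs on average. Stop it, returning zero, if it would exceed ten times this bound.

By the inequalities of Markov and Chebyshev, the error at a given node of depth $I$ is at most $C\lambda^3\Delta$ with probability at least $4/5$. Take the median of $\lceil C\lambda\rceil$ independent executions. By Hoeffding's inequality and a union bound, the error bound then holds at all nodes of depth $I$ with probability at least $1-\Delta$. The total number of runs never exceeds $C\lambda^5\mathrm{Cost}(\Delta)$.

For $D=1$, apply this to Example 2.1 with $R=\Delta$. For $D\ge2$, apply it to each contrast of Lemma 5.1 with $B=\Delta^{-1/L}$, and form $A\sum_l\widehat\Psi_l$. Note that $B^D\Delta=\Delta'$.

Each $\theta$ has a node $v$ of depth $I$ with $W(\mu_\theta,\mu_v)\le\Delta$, namely a nearest one. Let $\widehat{\mathcal R}(\theta)$ be the estimate at that node, clipped to $[0,2]$. The inequalities in (3) hold with $\zeta=C\lambda^3\Delta'$ outside an event of probability at most $C\Delta$, and with $\zeta=2$ on that event. This proves (3).

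A minimizer satisfies $W(\mu_{\widehat\theta},\mathbb Q_n)\le K\,W(\mu_\theta,\mathbb Q_n)+2\zeta$ for all $\theta$. The triangle inequality concludes. □

*Proof of Theorem 2.1.* Here $N(\epsilon/8)\le C\epsilon^{-k}$. Put $\epsilon_*=\Delta^{p/(p+s)}$. For $\epsilon_*<\epsilon\le1$ we have $\epsilon^{-k-s}\le\Delta^{-p(k+s)/(p+s)}$. On $[\Delta,\epsilon_*]$, the function $\epsilon^{p-k}\Delta^{-p}$ is monotone, with endpoint values $\Delta^{-k}$ and $\Delta^{-p(k+s)/(p+s)}$. Hence $\mathrm{Cost}(\Delta)\le C\Delta^{-\gamma_{\rm seq}}$.

Apply Theorem 4.1 with $\Delta$ of order $(m^{-1}\log^5m)^{1/\gamma_{\rm seq}}$; bounded values of $m$ are absorbed in $C$. Recall that $\gamma_{\rm seq}\ge1$. For (i), use $\mathbb E\,W(\mathbb Q_n,\mathbb Q)\le\int_{-1}^1(4n)^{-1/2}dt=n^{-1/2}$. For (ii), take $L=\lceil2D/\eta\rceil$. □

### 5.4 Proofs of Theorems 3.1 and 3.2

The notation of Section 5.2 is no longer in force. Let $e_1$ be the first basis vector of $\mathbb R^D$. The *norm* of a function of $\mathbf x$ means its Hölder norm, or its supremum norm if $s=\infty$.

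*Reduction to testing.* A *family* consists of numbers $\epsilon\le1/48$ and $\delta\le1$, a fixed law $\mathbb Q$, a random function $g$, and two conditional laws given $g$ for a function $f$, called *good* and *bad*. We require $g$ and $f$ to have norm at most $1/4$, and $|f|\le\epsilon$.

Let $\mu_f$ be the law of $(g+f)(\mathbf X)$, and put $\beta(f)=\int y_1\,d(\mu_f-\mathbb Q)(y)$, where $y_1$ is the first coordinate. Consider two conditions.

**(H1)** With probability at least $1-\omega$, a good $f$ has $W(\mu_f,\mathbb Q)\le\delta/(32K)$. With probability at least $1-\omega$, a bad $f$ has $W(\mu_f,\mathbb Q)\ge\delta$ and $\beta(f)\ge-\delta/8$.

**(H2)** For every test that knows $g$ and evaluates $f$ at most $M'$ times, the acceptance probabilities under the two laws differ by at most $1/4$. For fixed designs, this is required only of tests whose evaluation points are independent of $(g,f)$.

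**Lemma 5.3.** *Let $N=\lfloor1/(6\epsilon)\rfloor^k$ and $m\le N(M'+1)/8$. Under (H1) and (H2), $\mathcal E_K(m)$, respectively $\mathcal E_K^{\rm fix}(m)$, is at least $\delta/32-3KN\omega$.*

*Proof.* Choose $N\ge8$ disjoint open balls of radius $3\epsilon$ in $\Theta$, with centres $\theta_a$. Put $w_a(\theta)=(1-|\theta-\theta_a|/(3\epsilon))_+$ and

$$h(\mathbf x,\theta)=g(\mathbf x)+2\epsilon e_1+\sum_{a=1}^Nw_a(\theta)\big(f_a(\mathbf x)-2\epsilon e_1\big),$$

where the $f_a$ are independent given $g$. This code belongs to $\mathcal C$.

Let $E_a$ be the event that the procedure makes more than $M'$ runs in ball $a$, or returns a point of that ball. At most $m/(M'+1)+1\le N/4$ of these events occur. So there is an index $a$ with $\mathbb P(E_a)\le1/4$ when all the functions are bad.

A test can decide $E_a$ with at most $M'$ evaluations of $f_a$, by simulating the procedure and generating the other functions itself. By (H2), $\mathbb P(E_a)\le1/2$ when $f_a$ alone is good. We work under this last law.

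Suppose that all the bad functions satisfy the bounds in (H1). For $\theta$ outside ball $a$, there are a bad $f$ and $w\in[0,1]$ such that

$$h(\cdot,\theta)=g+f+(1-w)(2\epsilon e_1-f).$$

With $\tau=(1-w)\epsilon$, the last term has supremum norm at most $3\tau$ and first coordinate at least $\tau$. Therefore

$$\mathcal R(\theta)\ge\max\{\delta-3\tau,\ \tau-\delta/8\}\ge\delta/8 .$$

It follows that $\mathbb E\,\mathcal R(\widehat\theta)\ge(\tfrac12-N\omega)\delta/8$, while $K\,\mathbb E\inf_\theta\mathcal R(\theta)\le\delta/32+2K\omega$. Some realization of $h$ attains the claimed difference. □

Fix a smooth function $\chi$ with values in $[0,1]$, supported in the open unit cube. Let it equal one on a concentric cube of volume $3/4$, called the *plateau*. Write $\chi_\Gamma$ for its rescaling to a cube $\Gamma$. For disjoint cubes of equal volume $V$ and vectors $|y_\Gamma|\le1$, the norm of $\sum y_\Gamma\chi_\Gamma$ is at most $CV^{-1/s}$.

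We use four families, in which $c_0$ is a small constant. In each of them, consecutive admissible budgets have bounded ratio, so the resulting bound holds for all large $m$.

*Family 1.* Take $g=0$ and let $\mathbb Q$ be the point mass at $0$. The good function is $0$ and the bad one is $\epsilon e_1$. The conditions hold with $\delta=\epsilon$ and $M'=\omega=0$. Hence $\mathcal E_K(m)\ge cm^{-1/k}$.

*Family 2.* Cut $\mathcal X$ into an even number $M$ of equal cubes. Put $g=0$, $\epsilon=c_0M^{-1/s}$ and $f=\epsilon\sum_\Gamma\sigma_\Gamma\chi_\Gamma e_1$. The sign vector $\sigma$ is uniform among those with $M/2$ positive entries in the good case, and $M/2+\lceil\sqrt M\rceil$ in the bad case.

All good functions have the same output law, which we take as $\mathbb Q$. Bad functions have $W(\mu_f,\mathbb Q)\ge\beta(f)\ge\epsilon/\sqrt M=:\delta$. So (H1) holds with $\omega=0$.

A test samples signs without replacement. For large $M$, during the first $M/8$ draws, the two conditional probabilities of a positive sign lie in $[1/4,3/4]$ and differ by at most $C/\sqrt M$. The Kullback–Leibler divergence after $M'\le M/8$ draws is thus at most $CM'/M$. Pinsker's inequality gives (H2) with $M'=\lfloor cM\rfloor$.

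Here $m\asymp M^{1+k/s}$ and $\delta\asymp M^{-1/2-1/s}$, so $\mathcal E_K(m)\ge cm^{-1/\gamma}$ with $\gamma=2(k+s)/(2+s)$. Together with Family 1, this proves the bound on $\mathcal E_K$ for $D\le2$.

*A common structure for Families 3 and 4.* Fix $\ell\ge2$ and apply Lemma 5.2 with $K'=256K$. Constants may now depend on $\ell$.

Choose $t$ disjoint equal cubes in $\mathcal X$, called *groups*. Each group will contain $M$ disjoint cubes of volume $V\asymp1/M$, called *cells*. The cells of each group receive the labels $1,\dots,M$ through a random bijection, independently across groups. Label $j$ is associated with a point $y^{(j)}$, and these points are $4r$-separated.

Independently of the labels, draw i.i.d. sign vectors $(\sigma_{i,j})_{i\le t}$ for $j=1,\dots,M$. Their law is $\pi_0$ in the good case and $\pi_1$ in the bad case. Put $S_j=\sum_i\sigma_{i,j}$. The function $f$ vanishes off the cells. On the cell $\Gamma$ of group $i$ with label $j$ we shall have

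$$\text{Family 3: }\ g=0,\ \ f=(y^{(j)}+r\sigma_{i,j}e_1)\chi_\Gamma;\qquad\text{Family 4: }\ g=y^{(j)},\ \ f=r\sigma_{i,j}\chi_\Gamma e_1 .$$

Let $\mathbb Q$ be the average of $\mu_f$ over fair signs. In both families it will not depend on the labels. Let $\nu_j^\pm$ be the output law on a cell with label $j$ and sign $\pm$. Then

$$\mu_f-\mathbb Q=\frac V2\sum_jS_j(\nu_j^+-\nu_j^-).$$

Flipping a sign moves the output by at most $2r$. On the plateau it exchanges the two points $y^{(j)}\pm re_1$. Consequently

$$\frac{Vr}2\sum_j|S_j|\le W(\mu_f,\mathbb Q)\le Vr\sum_j|S_j|,\qquad|\beta(f)|\le Vr\Big|\sum_jS_j\Big|.$$

For the lower bound, use a 1-Lipschitz extension $\phi$ of the values $\phi(y^{(j)}\pm re_1)=\pm r\,\mathrm{sign}(S_j)$. When $S_j\ne0$, it satisfies $\mathrm{sign}(S_j)(\nu_j^+-\nu_j^-)\phi\ge2r(\frac34-\frac14)=r$.

Hoeffding's inequality now gives (H1) with

$$\delta=\tfrac14MVr\,\mathbb E_{\pi_1}|S|\asymp r,\qquad\omega=Ce^{-cM}.$$

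Since $N$ and $1/\delta$ will be polynomial in $M$, the term $3KN\omega$ is negligible.

For (H2), take $M'=\lfloor M^{1-1/\ell}\rfloor$ and fix the internal randomness of the test. We shall exhibit independent random sets of labels $J_1,\dots,J_t$, independent of the signs, with two properties:

- $\mathbb P(j\in J_i)\le M'/M$ for all $i,j$;
- the test sees only signs $\sigma_{i,j}$ with $j\in J_i$.

The probability that some label belongs to more than $\ell$ of these sets is then at most

$$2^tM(M'/M)^{\ell+1}\le2^tM^{-1/\ell}.$$

Outside this event, conditionally on everything except the signs, the visible signs have the same law in the good and bad cases. So (H2) holds for large $M$.

*Family 3.* Let $g=0$ everywhere. Cut each group into $M$ equal cells and use uniform bijections, drawn afresh for each copy of $f$. Take $\epsilon=c_0M^{-1/s}$ and $r=\epsilon M^{-1/D}/4$, and place the points $y^{(j)}$ on a grid in $[-\epsilon/2,\epsilon/2]^D$. The norm conditions hold.

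A uniform bijection can be generated by drawing a uniform ordering of the labels, and handing them out as the test first visits the cells. Let $J_i$ consist of the first $M'$ labels in the ordering of group $i$. These sets have the required properties for every sequential test.

We obtain $m\asymp M^{k/s+1-1/\ell}$ and $\delta\asymp M^{-1/s-1/D}$. As $\ell\to\infty$,

$$\frac{k/s+1-1/\ell}{1/s+1/D}\longrightarrow\frac{D(k+s)}{D+s}.$$

Together with Family 1, this proves the bound on $\mathcal E_K$ for $D\ge3$.

*Family 4.* Put $u=\min(s,D)$. Let $B$ be a large $d$-th power, and put $M=B^\ell$ and $\varrho=B^{-1/u}/8$. Choose $B^{-1/D}$-separated points $z_1,\dots,z_B$ in $\mathcal Y$.

The groups are the cubes of generation $0$. For $l=1,\dots,\ell$, cut the plateau of each cube of generation $l-1$ into $B$ equal cubes of generation $l$. Give these cubes the digits $1,\dots,B$ through a uniform permutation, independently for each parent. Define

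$$g=c_0\sum_{l=1}^{\ell}\varrho^l\sum_{\Gamma\text{ of generation }l}z_{\mathrm{digit}(\Gamma)}\,\chi_\Gamma .$$

Cubes of generation $l$ have volume of order $B^{-l}$, and $\varrho\le B^{-1/s}$. So $g$ has norm at most $Cc_0$.

The cells are the plateaus of generation $\ell$. The label of a cell is its word of digits $j=(j_1,\dots,j_\ell)$, and on it $g=y^{(j)}:=c_0\sum_l\varrho^lz_{j_l}$. Two words that first differ at position $l$ give points at distance at least

$$c_0\varrho^l\Big(B^{-1/D}-\frac{2\varrho}{1-\varrho}\Big)\ge4c_0\varrho^{\ell+1}.$$

Take $r=\epsilon=c_0\varrho^{\ell+1}$. Then $f$ also has norm at most $Cc_0$. Exchanging sibling cubes together with their contents preserves Lebesgue measure, so $\mathbb Q$ does not depend on the permutations.

Given $M'$ points chosen independently of $(g,f)$, let $J_i$ be the set of labels of the cells of group $i$ containing one of them. Every fixed cell has a uniform label, and the groups are independent. So these sets have the required properties for fixed designs. We obtain $\delta\asymp\epsilon$ and

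$$m\asymp\epsilon^{-k}B^{\ell-1}\asymp\epsilon^{-k-u(\ell-1)/(\ell+1)}.$$

Taking $\ell$ large proves the lower bound of Theorem 3.2.

*The data term.* Take $h(\mathbf x,\theta)=c_0\big(x_1+\theta_1x_1(1-x_1)/2\big)e_1$. The laws $\mu_\theta$ have densities on a common segment, bounded below and Lipschitz in $\theta_1$. Their Kullback–Leibler divergences are therefore at most $C|\theta_1-\theta_1'|^2$. Comparing means gives $W(\mu_\theta,\mu_{\theta'})\ge c_0|\theta_1-\theta'_1|/12$. Le Cam's two-point method with $|\theta_1-\theta'_1|=c/\sqrt n$ completes the proof of Theorem 3.1. □

*The upper bound for fixed designs.* Use the tree of Section 5.3, with $h_v=h(\cdot,\theta_v)$ at every node other than the root. We estimate all the laws $\mu_v$ of depth $I$ and choose the estimate closest to $\mathbb Q_n$.

If $s\le D$, metamodels give accuracy $C\Delta$ with $C\Delta^{-k-s}$ runs.

If $s>D\ge2$, use $M=\lceil\Delta^{-D}\rceil$ draws at each node of depth $I$. By [9, Theorem 1], an empirical measure of $M$ points on $\mathcal Y$ has expected Wasserstein error at most $CM^{-1/D}\log(1+M)$. By the bounded differences inequality, taking the maximum over the nodes adds at most $C\sqrt{\lambda/M}$. The expected maximal error is at most $C\lambda\Delta$, for $C\Delta^{-k-D}$ runs.

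If $s>D=1$, estimate $F_{\mu_v}-F_{\mu_{v^-}}$ at depth $i$ by averaging

$$t\mapsto\mathbf 1_{h_v(\mathbf X)\le t}-\mathbf 1_{h_{v^-}(\mathbf X)\le t}$$

over $n_i=\lceil\epsilon_i/\Delta^2\rceil$ draws, where $v^-$ is the parent of $v$. This function takes values in $\{0,\pm1\}$ and has $L^1$ norm at most $2\epsilon_i$. By the Cauchy–Schwarz inequality, the expected $L^1$ error is at most $\sqrt{4\epsilon_i/n_i}\le2\Delta$. By bounded differences, the maximum over the nodes adds at most $C\sqrt\lambda\,\Delta$. Summing over depths gives an expected maximal error of at most $C\lambda^{3/2}\Delta$. As $k\ge1$, the number of runs is at most $C\sum_i\epsilon_i^{-k}n_i\le C\lambda\Delta^{-k-1}$.

In each case, choosing $\Delta$ to fit the budget and applying the triangle inequality completes the proof of Theorem 3.2. □
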